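\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\ev}{\mathrm{ev}}

\begin{document}
\title{\bf Sharp Finite Element Error Estimates for the Chafee--Infante Equation with Distributed Feedback Control and $L^p$ Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the piecewise linear finite element and backward Euler approximation of the one-dimensional Chafee--Infante equation with a finite-parameter feedback control. We assume that the linearized closed-loop operator is coercive and that the feedback is compatible with the mesh, as every $L^2$-bounded feedback is. For initial data in $L^p$, $p>1$, the errors in the state and in the control at positive times are of order $(h^2+k)^\sigma$, where $\sigma=\min\{1,\frac32(1-\frac1p)\}$. The bounds hold on arbitrary partitions, contain no logarithm, and decay exponentially in time. For $1<p\le3$, small $h$ and $k$, and quasi-uniform partitions, we prove a lower bound of the same order for the worst state error over a ball of $L^p$, at times in $[\tau,1]$ for any fixed $\tau>0$. Thus the order $h^2+k$ holds uniformly on bounded subsets of $L^p$ exactly when $p\ge3$.
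\end{abstract}

\section{Introduction.}
We consider the Chafee--Infante (CI) equation with a distributed feedback control,
\begin{equation}\label{ci}
y_t-\nu y_{xx}-\gamma y+\delta y^3=-\mu\,\I y,\quad x\in(0,1),\ t>0,\qquad y(\cdot,0)=y_0,
\end{equation}
under mixed, Dirichlet or Neumann boundary conditions:
\begin{equation}\label{bc}
y(0,t)=y_x(1,t)=0,\qquad y(0,t)=y(1,t)=0,\qquad\text{or}\qquad y_x(0,t)=y_x(1,t)=0.
\end{equation}
The coefficients $\nu,\gamma,\delta$ and the gain $\mu$ are positive. The linear operator $\I$ is typically built from finitely many Fourier modes, local averages or nodal values.

Azouani and Titi \cite{AT} introduced this feedback and proved that it stabilizes the zero state globally. Computations are reported in \cite{LT}. Singh and Kundu \cite{SK} analyzed its approximation by linear finite elements with mesh size $h$ and the backward Euler method with step $k$. They assume that $y_0\in H^3$ is compatible with the boundary conditions and that
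\begin{equation}\label{SKass}
\norm{v-\I v}\le c_ph\norm v_1,\qquad \mu c_p^2h^2\le2\nu,\qquad \mu\ge2\gamma+3\nu .
\end{equation}
They obtain the order $h^2+k$ for the state, and the same order for the fully discrete control when $\I$ is also $L^2$-stable. The same kind of feedback is used in continuous data assimilation, where time-uniform finite element estimates are known for smooth solutions \cite{GNT,DLR}. Those of Diegel, Li and Rebholz \cite{DLR} are also uniform in $\mu$, a question we do not address.

Without control, semilinear problems with nonsmooth data have a long history. For Lipschitz nonlinearities, or uniformly bounded solutions, Johnson, Larsson, Thom\'ee and Wahlbin \cite{JLTW} proved the order $h^2\log(1/h)$ at positive times. Crouzeix and Thom\'ee \cite{CT87} proved first order in time up to a logarithm. Both papers show that higher order methods do essentially no better in general; see also \cite{CTW,Th}. Unbounded data are treated in recent work of Yang, Zhang, Yu and Fang \cite{YZYF}, and of Zhang and Wang \cite{ZW} for subdiffusion. For a cubic nonlinearity in one dimension, \cite{YZYF} gives the spatial order $h^2$ when $y_0\in H^s$ with $s>1/4$, which is a subspace of $L^4$.

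In this paper we determine the order for data in $L^p$, for every $p>1$. Under assumptions (A1) and (A2) below, which are weaker than \eqref{SKass}, our main results are as follows.
\begin{itemize}
\item For $y_0\in L^3$, every partition, every $k\le1$ and all $t_n=nk>0$, the discrete solution $Y^n$ satisfies
\[
\norm{y(t_n)-Y^n}\le C\,(t_n^{-1}+t_n)\,(1+\alpha k)^{-n}\,(h^2+k),
\]
where $C$ depends on $y_0$ only through $\norm{y_0}_{L^3}$ (Theorem \ref{state}). This replaces $H^3$ in \cite{SK} by $L^3$. For the CI equation it also removes the logarithms of \cite{JLTW,CT87}. For compatible $H^2$ data the factor $t_n^{-1}$ can be replaced by $1$.
\item For $y_0\in L^p$ with $1<p<3$, the order is $(h^2+k)^{\frac32(1-\frac1p)}$. For $L^2$ data this is $h^{3/2}+k^{3/4}$.
\item At positive times the control converges with the same order and decay, without $L^2$-stability of $\I$ (Theorem \ref{control}).
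\item For $1<p\le3$, these orders for the state cannot be improved uniformly on any ball of $L^p$, whatever the ratio $k/h^2$. This is proved for partitions with an element of size comparable to $h$ away from the boundary, in particular for quasi-uniform ones (Theorem \ref{lower}).
\end{itemize}
The main difficulty is the endpoint $p=3$, where the error made by the cubic term at time $s$ has size $(h^2+k)/s$ and is not integrable. Lemma \ref{critical} finds the cancellation that removes the resulting logarithm.

We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm\cdot$ are the inner product and norm of $L^2(0,1)$, and $\norm\cdot_j$ is the norm of $H^j$. The space $V$ consists of the $H^1$ functions that vanish at the Dirichlet endpoints, and $V'$ is its dual. We often use
\begin{equation}\label{GN}
\norm v_{L^r}\le C\norm v^{\frac12+\frac1r}\norm v_1^{\frac12-\frac1r},\qquad 2\le r\le\infty .
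\end{equation}
\item $0=x_0<\dots<x_N=1$ is an arbitrary partition with maximal element length $h$. The space $V_h\subset V$ consists of the continuous piecewise linear functions, and $\pi_h$ is the nodal interpolant.
\item For $1\le p\le3$ we put
\[
a=\tfrac12\bigl(\tfrac1p-\tfrac13\bigr),\qquad b=\tfrac12\max\bigl\{\tfrac1p-\tfrac12,\,0\bigr\},\qquad \sigma=1-3a=\tfrac32\bigl(1-\tfrac1p\bigr).
\]
If $p\le2$ then $\sigma=\frac34-3b$, and if $p>2$ then $b=0$ and $\sigma>\frac34$. Hence, for $1<p\le3$,
\begin{equation}\label{expo}
b<\tfrac14,\qquad 0<\sigma\le1-b,\qquad \sigma-\tfrac14\ge\tfrac12-3b\ge-b .
\end{equation}
Data in $L^p$ with $p>3$ are treated as data in $L^3$.
\end{itemize}

Let $B=\mu\I-\gamma$ and $\ell(v,\chi)=\nu(v_x,\chi_x)+(Bv,\chi)$. Throughout the paper we assume that there are $c_0,\alpha>0$ such that, for all $v\in V$,
\begin{align}
&\norm{\I v}\le c_0\norm v_1,\qquad \norm{\I(v-\pi_hv)}\le c_0h\norm{(v-\pi_hv)_x},\tag{A1}\\
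&\ell(v,v)\ge\alpha\norm v^2.\tag{A2}
\end{align}
The constants $C,c$ depend only on $\nu,\gamma,\delta,\mu,c_0,\alpha,p$ and a bound $\rho$ for $\norm{y_0}_{L^p}$. The constant $C_\tau$ may also depend on $\tau$.

\begin{remark}
Since $\norm{v-\pi_hv}\le h\norm{(v-\pi_hv)_x}$, (A1) holds in each of the following cases: $\I$ satisfies the first inequality of \eqref{SKass}; $\I$ is bounded on $L^2$; or $\I$ is the piecewise constant interpolant of values at some of the mesh nodes (sensors are placed at nodes in \cite{DLR} too). In the last two cases the sensor spacing need not be related to $h$. Point sensors off the mesh with spacing much larger than $h$ are not covered.

Young's inequality shows that \eqref{SKass} implies (A2) with $\alpha=\frac\mu2-\gamma-\nu$. If $\I$ is symmetric, the best $\alpha$ is the lowest eigenvalue of the form $\ell$. Then (A2) says exactly that the linearized closed-loop system is exponentially stable. For averages over cells of length $H$, the Poincar\'e inequality gives (A2) with $\alpha=\min\{\mu,\nu\pi^2/H^2\}-\gamma$ whenever this is positive, with no upper bound on $\mu$.
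\end{remark}

Section 2 contains the stabilization and regularity results for $L^p$ data. Section 3 treats the spatial approximation of the linear problem. Section 4 introduces the fully discrete scheme and proves the error estimates for the state and the control. Section 5 gives the examples that prove sharpness.

\section{Stabilization.}
Let $A=-\nu\partial_x^2$ with the boundary conditions \eqref{bc}, and let $L=A+B$. Both map $V$ to $V'$. By (A1), (A2) and Young's inequality, $\operatorname{Re}\ell(w,w)\ge c\norm w_1^2$ and $|\ell(w,w)|\le C\norm w_1^2$ for complex-valued $w\in V$. Hence there is $\vartheta\in(\frac\pi2,\frac{2\pi}3)$ such that
\begin{equation}\label{sector}
\bigl|z\norm w^2+\ell(w,w)\bigr|\ge c\,(|z|\norm w^2+\norm w_1^2),\qquad z\in\Sigma:=\{|\arg z|\le\vartheta,\ |z|\ge\tfrac18\}.
\end{equation}
The same inequality holds with $B$ replaced by $0$. For $z\in\Sigma$ we set
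\[
G=(z+L)^{-1},\qquad R=(z+A)^{-1},\qquad Q=G-R=-RBG .
\]
Below, $X$ denotes either $L^p$, $1\le p\le3$, with the index $b$ defined above, or $V'$, with $b=\frac12$.

\begin{lemma}\label{res}
For $z\in\Sigma$, $j=0,1$ and $1\le p\le3$,
\begin{gather}
\norm{Gf}_j+\norm{Rf}_j\le C|z|^{b+\frac j2-1}\norm f_X,\qquad \norm{Qf}_j\le C|z|^{b+\frac j2-\frac32}\norm f_X,\label{res1}\\
\norm{Gf}_{L^3}+\norm{Rf}_{L^3}\le C|z|^{a-1}\norm f_{L^p}.\label{res2}
\end{gather}
Moreover, $\norm{(Rf)_{xx}}_{L^p}\le C\norm f_{L^p}$, and $\norm{(Gf)_{xx}}_{L^p}\le C\norm f_{L^p}$ if $p\le2$.
\end{lemma}
\begin{proof}
Let $w=Gf$ or $w=Rf$, and put $n(w)^2=|z|\norm w^2+\norm w_1^2$. By \eqref{sector} and \eqref{GN},
\[
n(w)^2\le C\norm f_X\norm w^{1-2b}\norm w_1^{2b}\le C|z|^{b-\frac12}\norm f_X\,n(w).
\]
This proves the first bound in \eqref{res1}. The second follows from $Q=-RBG$ and $\norm{Bv}\le C\norm v_1$.

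The kernel of $R$ is obtained by reflection from a kernel on $\mathbb R$ of size $C|z|^{-1/2}e^{-c|z|^{1/2}|x|}$. So $zR$ and $AR$ are uniformly bounded on every $L^p$. By \eqref{res1} and \eqref{GN}, the norm of $R:L^1\to L^3$ is at most $C|z|^{-2/3}$. Interpolation with the case $p=3$ gives \eqref{res2} for $R$. Since $\norm{Qf}_{L^3}\le C|z|^{b-17/12}\norm f_{L^p}$, it holds for $G$ too. Finally, $Gf=R(f-BGf)$ and $\norm{BGf}\le C\norm f_{L^p}$.
\end{proof}

Let $\Gamma_t$ be the boundary of $\{|\arg z|\le\vartheta,\ |z|\ge1/|t|\}$, oriented upward. If $\Phi$ is holomorphic on $\Sigma$ and $\norm{\Phi(z)}\le M|z|^{\lambda-1}$ with $|\lambda|\le1$, then
\begin{equation}\label{laplace}
\phi(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{zt}\Phi(z)\,dz\quad\text{satisfies}\quad \norm{\phi(t)}+|t|\norm{\phi'(t)}\le CM|t|^{-\lambda}
\end{equation}
for $0<|t|\le4$ and $|\arg t|\le\vartheta_1:=\frac12(\vartheta-\frac\pi2)$. Applied to $G$ and $R$, this formula gives the semigroups $S(t)=e^{-tL}$ and $E(t)=e^{-tA}$. For such $t$,
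\begin{equation}\label{semi}
\begin{gathered}
\norm{S(t)f}_j+\norm{E(t)f}_j\le C|t|^{-b-\frac j2}\norm f_X,\qquad \norm{(S-E)(t)f}_j\le C|t|^{\frac12-b-\frac j2}\norm f_X,\\
\norm{S(t)f}_{L^3}+\norm{E(t)f}_{L^3}\le C|t|^{-a}\norm f_{L^p}.
\end{gathered}
\end{equation}

By a solution of \eqref{ci} with $y_0\in L^p$ we mean a function $y\in C((0,\infty);L^3)$, with $t^a\norm{y(t)}_{L^3}$ bounded near $t=0$, such that
\begin{equation}\label{mild}
y(t)=S(t)y_0-\delta\int_0^tS(t-s)y(s)^3\,ds .
\end{equation}
For $p\ge2$ this is the usual weak solution. We write $u(t)=E(t)y_0$ for the solution of the heat equation with the same data.

\begin{theorem}\label{stab}
Let $1<p\le3$ and $\norm{y_0}_{L^p}\le\rho$. Then \eqref{ci} has a unique solution. There is $T_*=\min\{1,c\rho^{-3/\sigma}\}$, with $c$ independent of $\rho$, such that for $0<t\le T_*$, $i\le2$ and $j\le1$,
\begin{gather}
\norm{y(t)}_{L^3}\le Ct^{-a}\norm{y_0}_{L^p},\qquad \norm{\partial_t^iy(t)}_j\le Ct^{-b-i-\frac j2}\norm{y_0}_{L^p},\label{ap1}\\
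\norm{y(t)-S(t)y_0}_{L^3}\le Ct^{\sigma-\frac13}\norm{y_0}_{L^p}^3,\label{ap2}\\
\norm{(y-u)(t)}+t\norm{(y-u)_t(t)}\le Ct^{\frac12-3b}.\label{ap3}
\end{gather}
For every $\tau>0$,
\begin{equation}\label{ap4}
\norm{y(t)}_2+\norm{y_t(t)}_2+\norm{y_{tt}(t)}\le C_\tau e^{-\alpha t},\qquad t\ge\tau .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in the Appendix. It uses Weissler's fixed point method \cite{W}.
\end{proof}

The restriction $p>1$ is natural, since the cubic heat equation on an interval has no solution with a Dirac mass as initial value \cite{BF}.

\section{Finite Element Approximation}
Let $P_h$ be the $L^2$ projection onto $V_h$, extended to $V'$ by duality. For $z\in\Sigma$, let $G_hf\in V_h$ solve
\[
z(G_hf,\chi)+\ell(G_hf,\chi)=(f,\chi),\qquad\chi\in V_h .
\]
Define $R_h$ in the same way with $B=0$, and put $Q_h=G_h-R_h=-R_hBG_h$.

The next lemma needs no condition on the partition. Testing with a nodal power of the solution is a familiar device for finite difference operators; see \cite{CT01}, and \cite{BCT} for maximum norm results for finite elements.

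\begin{lemma}\label{dres}
The bounds \eqref{res1} and \eqref{res2} hold for $G_h$, $R_h$ and $Q_h$.
\end{lemma}
\begin{proof}
The proof of Lemma \ref{res} applies once we know that $zR_h$ is bounded on $L^3$. By interpolation with $L^2$, it suffices to bound it on $L^4$. Let $w=R_hf$ and $\chi=\pi_h(|w|^2w)$. Let $\mathcal C$ be the convex cone $\{|\arg\zeta|\le\pi/6\}\cup\{0\}$. On an element $J$ where $w$ has end values $w_-$ and $w_+$,
\[
\int_Jw\bar\chi=\frac{|J|}6\Bigl(2|w_-|^4+2|w_+|^4+w_-\bar w_+|w_+|^2+w_+\bar w_-|w_-|^2\Bigr).
\]
The last two terms in the bracket have total modulus at most $|w_-|^4+|w_+|^4$. Hence $(w,\chi)\in\mathcal C$ and $|(w,\chi)|\ge c\norm w_{L^4}^4$. Since $w_x$ is constant on each element,
\[
(w_x,\chi_x)=\int_0^1w_x\,\overline{(|w|^2w)_x}=\int_0^1\bigl(2|w|^2|w_x|^2+\bar w^2w_x^2\bigr)\in\mathcal C .
\]
The angle between $z(w,\chi)$ and $(w_x,\chi_x)$ is therefore at most $\vartheta+\pi/3<\pi$. Consequently
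\[
c|z|\norm w_{L^4}^4\le|(f,\chi)|\le\norm f_{L^4}\norm\chi_{L^{4/3}}\le C\norm f_{L^4}\norm w_{L^4}^3 .
\]
The last step uses the equivalence of norms for affine functions on one element.
\end{proof}

\subsection{Error Estimates}
Let $v\in V\cap W^{2,p}$ and $\eta=v-\pi_hv$. Then $(\eta_x,\chi_x)=0$ for $\chi\in V_h$, and $\norm{\eta_x}_{L^\infty(J)}\le\norm{v_{xx}}_{L^1(J)}$ on each element $J$. H\"older's inequality and (A1) give, for $1\le p\le3$,
\begin{equation}\label{interp}
\norm\eta+\norm{B\eta}\le Ch\norm{\eta_x}\le Ch^{2-2b}\norm{v_{xx}}_{L^p},\qquad \norm\eta_{L^3}\le Ch^{2-2a}\norm{v_{xx}}_{L^p}.
\end{equation}

\begin{lemma}\label{reserr}
For $z\in\Sigma$ and $1\le p\le3$,
\begin{gather*}
\norm{(G-G_h)f}+\norm{(R-R_h)f}+|z|^{\frac12}\norm{(Q-Q_h)f}\le Ch^{2-2b}\norm f_{L^p},\\
\norm{(R-R_h)f}_{L^3}\le Ch^{2-2a}\norm f_{L^p}.
\end{gather*}
\end{lemma}
\begin{proof}
For the first line we may assume $p\le2$. With $\eta=Gf-\pi_hGf$, Galerkin orthogonality gives
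\[
(G-G_h)f=\eta-G_h(z+B)\eta .
\]
By \eqref{interp} and Lemmas \ref{res} and \ref{dres},
\[
\norm{(G-G_h)f}\le Ch^{2-2b}\norm f_{L^p},\qquad \norm{B(G-G_h)f}\le C|z|^{\frac12}h^{2-2b}\norm f_{L^p}.
\]
The same identity with $B=0$ gives both bounds for $R-R_h$, because $zR_h$ is bounded on $L^2$ and on $L^3$. In particular, the norm of $R-R_h$ on $L^2$ is at most $C\min\{h^2,|z|^{-1}\}\le Ch^{2-2b}|z|^{-b}$. The remaining bound now follows from
\[
Q-Q_h=-(R-R_h)BG-R_hB(G-G_h).\qedhere
\]
\end{proof}

\section{Backward Euler Method}
Let $0<k\le1$, $t_n=nk$ and $\bar\partial_tY^n=(Y^n-Y^{n-1})/k$. The fully discrete scheme is to find $Y^n\in V_h$ such that
\begin{equation}\label{scheme}
(\bar\partial_tY^n,\chi)+\ell(Y^n,\chi)+\delta((Y^n)^3,\chi)=0\quad\text{for all }\chi\in V_h,\qquad Y^0=P_hy_0 .
\end{equation}
We put
\[
\eps=h^2+k,\qquad m(t)=\frac\eps{t+\eps},
\]
so that $m(t)$ is comparable to $\min\{1,\eps/t\}$.

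Let $A_h$ and $L_h$ be the Galerkin operators on $V_h$ that correspond to $A$ and $L$. Put $S_n=(1+kL_h)^{-n}P_h$, $E_n=(1+kA_h)^{-n}P_h$ and $U^n=E_ny_0$. We write $\bar S,\bar E,Y,U$ for the step functions equal to $S_n,E_n,Y^n,U^n$ on $(t_{n-1},t_n]$. Then \eqref{scheme} is equivalent to
\begin{equation}\label{dmild}
Y(t)=\bar S(t)y_0-\delta\int_0^t\bar S(t-s)Y(s)^3\,ds,\qquad t=t_n,\ n\ge1 .
\end{equation}

The following lemma is a standard fact about convolution quadrature \cite{Lu}. We include the short proof.

\begin{lemma}\label{cq}
Let $\Phi$ and $\phi$ be as in \eqref{laplace}, and let $\phi_n=(-1)^{n-1}k^{-n}\Phi^{(n-1)}(1/k)/(n-1)!$. Then
\[
\norm{\phi_n-\phi(t_n)}\le CMk\,t_n^{-\lambda-1},\qquad 0<t_n\le4 .
\]
\end{lemma}
\begin{proof}
For $n\le4$, use Cauchy's estimate on the disc $|z-1/k|\le1/(2k)$. For $n\ge5$, the residue theorem gives $\phi_n=\frac1{2\pi i}\int_{\Gamma_{t_n}}(1-kz)^{-n}\Phi(z)\,dz$. After the substitution $\zeta=t_nz$, it suffices to show that
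\[
|(1-\zeta/n)^{-n}-e^\zeta|\le Cn^{-1}|\zeta|^{-3},\qquad\zeta\in\Gamma_1 .
\]
This is clear on the arc. On the rays, $|1-\zeta/n|\ge1+c|\zeta|/n$. If $|\zeta|\ge n$, both terms are $O(|\zeta|^{-4})$. If $|\zeta|\le n$, they are the $n$th powers of two numbers that have modulus at most $e^{-c|\zeta|/n}$ and differ by $O(|\zeta|^2/n^2)$. Their difference is then $O(n^{-1}|\zeta|^2e^{-c|\zeta|})$.
\end{proof}

For $\Phi=G_h$, $R_h$ and $G_h/z$, the sequence $\phi_n$ is $S_n$, $E_n$ and $\int_0^{t_n}\bar S$, respectively. Hence $\bar S$ and $\bar E$ satisfy \eqref{semi} at the grid points $t_n\le4$. The bounds with a nonpositive power of $t$ then hold for all $0<t\le3$. By Lemma \ref{cq} and the bound for $\phi'$ in \eqref{laplace}, we also have
\begin{equation}\label{incr}
\norm{(S_{n+1}-S_n)f}\le Ck\,t_n^{-5/4}\norm f_{L^1},\qquad 0<t_n\le3 .
\end{equation}
We denote the linear errors by
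\[
D=S-\bar S,\qquad \mathcal D(t)=\int_0^tD(s)\,ds,\qquad d=u-U=(E-\bar E)y_0 .
\]

\begin{lemma}\label{linerr}
For $1\le p\le3$ and $0<t\le3$,
\begin{align}
\norm{D(t)y_0}+\norm{d(t)}&\le Ct^{-b}m(t)^{1-b}\norm{y_0}_{L^p},\label{l1}\\
\norm{d(t)}_{L^3}&\le Ct^{-a}m(t)^{1-a}\norm{y_0}_{L^p},\label{l2}\\
\norm{D(t)y_0-d(t)}&\le Ct^{\frac12-b}m(t)^{1-b}\norm{y_0}_{L^p}\quad\text{if }t=t_n,\label{l3}\\
\norm{\mathcal D(t)f}&\le C\min\{t,\eps\}\norm f.\label{l4}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{laplace} and Lemma \ref{reserr}, the spatial error in \eqref{l1} is at most $Ch^{2-2b}t^{-1}$. By Lemma \ref{cq} and the bound for $\phi'$, the temporal error is at most $C\min\{1,k/t\}t^{-b}$. Together with the stability bound $Ct^{-b}$, this gives \eqref{l1}. The proof of \eqref{l2} is the same with $a$ in place of $b$.

For \eqref{l3} we use $Q$ and $Q_h$. The spatial error, the temporal error and the stability bound are $Ch^{2-2b}t^{-1/2}$, $Ckt^{-1/2-b}$ and $Ct^{1/2-b}$. For \eqref{l4} we use $G/z$ and $G_h/z$ on $L^2$, which give $Ch^2+Ck$ at grid points. It remains to note that $D(t)$ is bounded on $L^2$.
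\end{proof}

\subsection{Existence and Uniqueness of Discrete Solution.}
\begin{lemma}\label{dstab}
The scheme \eqref{scheme} has a unique solution. Under the assumptions of Theorem \ref{stab}, for $0<t_n\le T_*$ and $j=0,1$,
\begin{equation}\label{dap}
t_n^a\norm{Y^n}_{L^3}+t_n^{b+\frac j2}\norm{Y^n}_j\le C\norm{y_0}_{L^p},\qquad \norm{Y^n-S_ny_0}_{L^3}\le Ct_n^{\sigma-\frac13}\norm{y_0}_{L^p}^3 .
\end{equation}
Moreover, for every $\tau>0$,
\begin{equation}\label{ddecay}
\norm{Y^n}_1\le C_\tau(1+\alpha k)^{-n},\qquad t_n\ge\tau .
\end{equation}
\end{lemma}
\begin{proof}
By (A2), the map $w\mapsto w+kL_hw+k\delta P_h(w^3)$ is continuous and strongly monotone on $V_h$. It is therefore bijective. The bounds are proved in the Appendix.
\end{proof}

\subsection{The Endpoint $p=3$.}
For $p=3$, \eqref{l2} gives only $\int_0^{1/2}\norm{u^2d}_{L^1}\,ds\le C\eps\log(2+1/\eps)$. The next lemma removes the logarithm after testing against a function in $V$.

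We need two classical facts. For $f\in L^3(0,1)$, let $f^*=\sup_{t>0}E(t)|f|$. Then
\begin{equation}\label{LP}
\norm{f^*}_{L^3}+\Bigl\lVert\Bigl(\int_0^3\bigl(|\partial_xE(t)f|^2+t^2|\partial_t\partial_xE(t)f|^2\bigr)\,dt\Bigr)^{1/2}\Bigr\rVert_{L^3}\le C\norm f_{L^3}.
\end{equation}
On $\mathbb R$ these are the Hardy--Littlewood maximal theorem and the Littlewood--Paley inequality for a Schwartz kernel of mean zero \cite[Chapter I]{St}. To transfer them to $(0,1)$, extend $f$ by odd reflection at Dirichlet endpoints and even reflection at Neumann endpoints. The part of the extension outside $(-1,2)$ contributes only bounded terms on $(0,1)$.

\begin{lemma}\label{critical}
For $y_0\in L^3$ and $\psi\in V$,
\[
\Bigl|\int_0^{1/2}(u(s)^2d(s),\psi)\,ds\Bigr|\le C\eps\norm{y_0}_{L^3}^3\norm\psi_1 .
\]
\end{lemma}
\begin{proof}
We may assume $\norm{y_0}_{L^3}=\norm\psi_1=1$.

\textbf{Step 1. Regularization.} Fix a smooth function $\kappa(s)$ equal to $1$ for $s\le\frac12$ and to $0$ for $s\ge1$. With $\hat s=s+\eps$, put
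\[
v(s)=E(\hat s)y_0,\qquad \phi(s)=\kappa(s)E(\hat s)\psi,\qquad g=v^2\phi .
\]
The reflected extension of $\psi$ is H\"older continuous with exponent $\frac12$. So for $0\le s\le2$ the heat kernel gives $\norm\phi_{L^\infty}\le C$ and
\begin{equation}\label{heat}
\norm{\partial_s^i\partial_x^jv}_{L^3}\le C\hat s^{-i-\frac j2},\qquad \norm{\partial_s^i\partial_x^j\phi}_{L^\infty}\le C\hat s^{\frac14-i-\frac j2}\quad\text{(the latter for $i+j\ge1$)}.
\end{equation}
It also gives $\norm{u-v}_{L^3}\le Cm(s)$, and $\norm{\phi-\psi}_{L^\infty}\le C\hat s^{1/4}$ for $s\le\frac12$. By \eqref{l2}, $\norm d_{L^3}\le Cm(s)$. Since $\int_0^1m(s)\,(m(s)+\hat s^{1/4})\,ds\le C\eps$ and $\int_{1/2}^1m\le\eps$, it suffices to prove
\begin{equation}\label{goal}
\Bigl|\int_0^1(d,g)\,ds\Bigr|\le C\eps .
\end{equation}

\textbf{Step 2. The dual solution.} The function $g$ is smooth, has the same reflection symmetries as $\psi$, and vanishes for $s\ge1$. Put $F=g_s+Ag$ and
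\[
\zeta(s)=\int_0^\infty E(r)g(s+r)\,dr,\qquad N(s)=\int_0^\infty E(r)F(s+r)\,dr .
\]
Then $-\zeta_s+A\zeta=g$ and $\zeta_s+A\zeta=N$, so that
\begin{equation}\label{split}
2A\zeta=N+g,\qquad 2\zeta_s=N-g .
\end{equation}
Because $v$ and $E(\hat s)\psi$ solve the heat equation,
\[
F=-2\nu v_x^2\phi-4\nu vv_x\phi_x+\kappa'v^2E(\hat s)\psi .
\]
By \eqref{heat}, $F_s=-4\nu\phi\,v_xv_{xs}+F_1$ with $\norm{F_1(s)}_{L^{3/2}}\le C\hat s^{-7/4}$. In particular, $\norm{F_s}_{L^{3/2}}\le C\hat s^{-2}$, and
\begin{equation}\label{gN}
\norm{N_s}_{L^{3/2}}+\norm{g_s}_{L^{3/2}}\le C\hat s^{-1},\qquad \norm{g_x}_{L^{3/2}}\le C\hat s^{-1/2},\qquad\norm g_{L^{3/2}}\le C .
\end{equation}
We claim that the total variation of $N$ in time satisfies
\begin{equation}\label{var}
\norm W_{L^{3/2}}\le C,\qquad W(x):=\int_0^1|N_s(x,s)|\,ds .
\end{equation}
Indeed, $E(r)$ is symmetric and preserves positivity. So for $0\le f\in L^3$,
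\[
(W,f)\le\int_0^1\!\int_0^\infty\bigl(|F_s(s+r)|,E(r)f\bigr)\,dr\,ds\le\Bigl(\int_0^1s\,|F_s(s)|\,ds,\ f^*\Bigr).
\]
The term $F_1$ contributes at most $C\norm f_{L^3}$, since $s\hat s^{-7/4}\le s^{-3/4}$. For the other term we use
\[
\int_0^1s|v_xv_{xs}|\,ds\le\Bigl(\int_0^3u_x^2\,dt\Bigr)^{1/2}\Bigl(\int_0^3t^2u_{xt}^2\,dt\Bigr)^{1/2}.
\]
By \eqref{LP}, the right side is bounded in $L^{3/2}$. This proves \eqref{var}. Note that $|N(s)|\le W$, because $N(1)=0$.

\textbf{Step 3. Error representation.} We use the duality argument of Eriksson and Johnson \cite{EJ}. Let $\zeta^n=\zeta(t_n)$, and let $\bar\zeta^n$ be the mean of $\zeta$ over $(t_{n-1},t_n)$. In this proof we set $U^0=y_0$, which does not change the equations for $U^n$. Since $(U^n_x,\bar\zeta^n_x)=(U^n_x,(\pi_h\bar\zeta^n)_x)$,
\[
\int_{t_{n-1}}^{t_n}(U^n,g)\,ds=(U^n,\zeta^{n-1}-\zeta^n)-(U^n-U^{n-1},\pi_h\bar\zeta^n).
\]
Also $\int_0^1(u,g)\,ds=(y_0,\zeta^0)$. Summation by parts gives
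\begin{equation}\label{repr}
-\int_0^1(d,g)\,ds=\sum_{n\ge1}(U^n-U^{n-1},r^n),\qquad r^n=\zeta^{n-1}-\pi_h\bar\zeta^n .
\end{equation}
The sum is finite, as $r^n=0$ for $t_{n-1}\ge1$.

Let $Kf$ be the function that vanishes at all nodes and solves $-\nu(Kf)_{xx}=f$ on each element. Then $\zeta-\pi_h\zeta=KA\zeta$. The operator $K$ preserves positivity, and its elementwise Green's function gives
\begin{equation}\label{K}
0\le K1\le Ch^2,\qquad\norm{Kf}_{L^{3/2}}\le Ch^2\norm f_{L^{3/2}},\qquad \norm{Kf-fK1}_{L^{3/2}}\le Ch^3\norm{f_x}_{L^{3/2}} .
\end{equation}
We have $\zeta^{n-1}-\bar\zeta^n=-\frac1k\int_0^k(k-r)\zeta_s(t_{n-1}+r)\,dr$. Hence, by \eqref{split}, $r^n=r_g^n+r_N^n$ with
\[
r_g^n=\frac1{2k}\int_0^k(K+k-r)\,g(t_{n-1}+r)\,dr,\qquad r_N^n=\frac1{2k}\int_0^k(K-k+r)\,N(t_{n-1}+r)\,dr .
\]
By \eqref{gN}, \eqref{var} and $k\le\eps$,
\[
\norm{r^1}_{L^{3/2}}\le C\eps,\qquad \norm{r^{n+1}-r^n}_{L^{3/2}}\le Ck\,m(t_n).
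\]
With $v^n=v(t_n)$, we also have $\norm{U^n-v^n}_{L^3}\le Cm(t_n)$ for $0\le t_n\le2$. Another summation by parts shows that replacing $U^n$ by $v^n$ changes the sum in \eqref{repr} by at most
\[
C\eps+C\sum_{n\ge1}k\,m(t_n)^2\le C\eps .
\]

\textbf{Step 4. The two remaining sums.} Pointwise in $x$, we have $|v^n|\le y_0^*$ and
\[
|r_N^1|+\sum_{n\ge1}|r_N^{n+1}-r_N^n|\le(K+k)W .
\]
By summation by parts, \eqref{LP}, \eqref{var} and \eqref{K},
\[
\Bigl|\sum_{n\ge1}(v^n-v^{n-1},r_N^n)\Bigr|\le\bigl(y_0^*,(K+k)W\bigr)\le C\eps .
\]

For the other sum, let $\omega=\frac12K1+\frac k4$. This function does not depend on time, and $0\le\omega\le C\eps$. For $s\in(t_{n-1},t_n)$, \eqref{gN} and \eqref{K} give
\[
\norm{r_g^n-\omega g(s)}_{L^{3/2}}\le C\eps k\hat s^{-1}+Ch^3\hat s^{-1/2}\le C\eps^{3/2}\hat s^{-1/2}.
\]
Since $\norm{v_s}_{L^3}\le C\hat s^{-1}$ and $\int_0^\infty\eps^{3/2}\hat s^{-3/2}\,ds=2\eps$, it follows that
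\[
\sum_{n\ge1}(v^n-v^{n-1},r_g^n)=\int_0^1(v^2v_s,\omega\phi)\,ds+O(\eps).
\]
Now $v^2v_s$ is an exact derivative, so
\[
\int_0^1(v^2v_s,\omega\phi)\,ds=-\tfrac13\bigl(v(0)^3,\omega\phi(0)\bigr)-\tfrac13\int_0^1(v^3,\omega\phi_s)\,ds .
\]
This is $O(\eps)$, because $\norm{\phi_s}_{L^\infty}\le Cs^{-3/4}$. Thus \eqref{goal} holds.
\end{proof}

\subsection{Error Analysis of Backward Euler Method}
We write the error as $e=y-Y$ and put $q=y^2+yY+Y^2$, so that $y^3-Y^3=qe$. Subtracting \eqref{dmild} from \eqref{mild}, we obtain
\begin{equation}\label{erreq}
e(t)=D(t)y_0-\delta\int_0^tD(t-s)y^3\,ds-\delta\int_0^t\bar S(t-s)(qe)\,ds,\qquad t=t_n .
\end{equation}
If $0<s\le t_n\le T_*$, then \eqref{ap1}, \eqref{dap} and \eqref{GN} give
\begin{equation}\label{q}
\norm{q(s)}_{L^{3/2}}\le Cs^{-2a},\qquad\norm{q(s)}\le Cs^{-\frac14-2b}.
\end{equation}
We first estimate the error for short times.

\begin{lemma}\label{short}
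Let $1<p\le3$ and $\norm{y_0}_{L^p}\le\rho$. There is $T_1\in(0,T_*]$, independent of the partition and of $k$, such that
\[
\norm{e(t_n)}\le C\eps^\sigma t_n^{-\sigma-b},\qquad 0<t_n\le T_1 .
\]
If $y_0\in H^2$ satisfies the boundary conditions, then $\norm{e(t_n)}\le C\eps$ for $0<t_n\le T_1$, where $C$ and $T_1$ depend on $\norm{y_0}_2$.
\end{lemma}
\begin{proof}
Let $\beta=\frac14$ if $p\le2$, and $\beta=\frac12$ if $p>2$. Then $\frac12-3b+\beta\ge\sigma$, so
\begin{equation}\label{weight}
t^{\frac12-3b}m(t)^\sigma\le\eps^\sigma t^{-\beta},\qquad0<t\le1 .
\end{equation}
Let $t_M$ be the last grid point in $(0,T_1]$. Put $\xi=e-d$ and $Z=\sup_{0<s\le t_M}s^\beta\norm{\xi(s)}$. At a grid point $t=t_n\le t_M$, \eqref{erreq} reads $\xi(t)=I_1-\delta(I_2+I_3+I_4)$, where
\begin{align*}
I_1&=D(t)y_0-d(t),& I_2&=\int_0^tD(t-s)y^3\,ds,\\
I_3&=\int_0^t\bar S(t-s)(qd)\,ds,& I_4&=\int_0^t\bar S(t-s)(q\xi)\,ds .
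\end{align*}
By \eqref{l3}, \eqref{expo} and \eqref{weight}, the first term satisfies $\norm{I_1}\le C\eps^\sigma t^{-\beta}$.

For the second term, let $r=\min\{p,2\}$. By \eqref{ap1} and \eqref{GN},
\[
\norm{y^3}_{L^r}\le Cs^{-\frac12-2b},\qquad \norm{y^3}+s\norm{(y^3)_s}\le Cs^{-\frac12-3b}.
\]
By \eqref{l1}, the integral over $(0,t/2)$ is at most $Ct^{1/2-3b}m(t)^{1-b}$. The integral over $(t/2,t)$ equals
\[
\mathcal D(t/2)\,y(t/2)^3+\int_{t/2}^t\mathcal D(t-s)(y^3)_s\,ds ,
\]
and is at most $Ct^{1/2-3b}m(t)$ by \eqref{l4}. Hence $\norm{I_2}\le C\eps^\sigma t^{-\beta}$.

For the third term, suppose first that $p<3$. By \eqref{q} and \eqref{l2}, $\norm{qd}_{L^1}\le Cs^{\sigma-1}m(s)^{1-a}$. Since $1-a>\sigma>0$, we have $\int_0^\infty s^{\sigma-1}m(s)^{1-a}\,ds=C\eps^\sigma$. Splitting the integral at $t/2$, we get
\[
\norm{I_3}\le C\int_0^t(t-s)^{-\frac14}s^{\sigma-1}m(s)^{1-a}\,ds\le C\eps^\sigma t^{-\frac14}.
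\]

Now let $p=3$. By \eqref{semi}, its discrete version, \eqref{GN}, \eqref{ap2} and \eqref{dap}, we have $\norm{y-u}_{L^3}\le Cs^{5/12}$ and $\norm{Y-U}_{L^3}\le C(s+k)^{5/12}$. Since $m(s)\ge\frac12$ for $s\le k$, it follows that
\[
\norm{(q-3u^2)d}_{L^1}\le C\bigl(s^{5/12}+m(s)\bigr)m(s),\qquad \norm{u^2d}_{L^1}\le C\eps/s .
\]
We make three changes in $I_3$. We replace $q$ by $3u^2$, drop the integral over $(t/2,t)$, and replace $\bar S(t-s)$ by $S_n$ on $(0,t/2)$. For the last change, \eqref{incr} bounds the norm of $\bar S(t-s)-S_n:L^1\to L^2$ by $Cst^{-5/4}$. Each change therefore costs at most $C\eps t^{-1/4}$.

Let $\norm\varphi=1$ and $\psi=S_n^*\varphi\in V_h$. By duality in the discrete version of \eqref{semi}, $\norm\psi_1\le Ct^{-1/2}$ and $\norm\psi_{L^\infty}\le Ct^{-1/4}$. Lemma \ref{critical} gives
\[
\Bigl|\int_0^{t/2}(u^2d,\psi)\,ds\Bigr|\le C\eps t^{-\frac12}+Ct^{-\frac14}\int_{t/2}^{1/2}\frac\eps s\,ds\le C\eps t^{-\frac12}.
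\]
Thus $\norm{I_3}\le C\eps^\sigma t^{-\beta}$ for all $1<p\le3$.

For the fourth term, note that $\frac14+2b+\beta<1$. So \eqref{q} gives
\[
\norm{I_4}\le CZ\int_0^t(t-s)^{-\frac14}s^{-\frac14-2b-\beta}\,ds\le CZ\,T_1^{\frac12-2b}\,t^{-\beta}.
\]

It remains to treat $s\in(t_{n-1},t_n)$. There $\xi(s)-\xi(t_n)=(y-u)(s)-(y-u)(t_n)$. For $n\ge2$, \eqref{ap3} bounds this difference by $Cs^{1/2-3b}m(s)\le C\eps^\sigma s^{-\beta}$. For $n=1$, it gives $s^\beta\norm{\xi(s)-\xi(k)}\le Ck^{\beta+1/2-3b}\le C\eps^\sigma$. Hence $Z$ is finite, and
\[
Z\le C\eps^\sigma+CT_1^{\frac12-2b}Z .
\]
As $b<\frac14$, a small choice of $T_1$ yields $Z\le C\eps^\sigma$. The first assertion follows from \eqref{l1}, since $\sigma\le1-b$ and $\beta\le\sigma+b$.

Finally, let $y_0\in H^2$ satisfy the boundary conditions, and use the a priori bounds with $p=2$. By monotonicity, $\norm{y(t+s)-y(t)}\le\norm{y(s)-y_0}\le s\norm{Ly_0+\delta y_0^3}$. So $\norm{y_t}\le C$ and $\norm{(y^3)_s}\le Cs^{-1/2}$. Integration by parts on $(0,t)$ and \eqref{l4} give $\norm{I_2}\le C\eps$. With $\eta_0=y_0-\pi_hy_0$, we have $L_h\pi_hy_0=P_h(Ly_0-B\eta_0)$. Hence
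\[
D(t_n)y_0=\eta_0-S_n\eta_0-\mathcal D(t_n)Ly_0-\int_0^{t_n}\bar S(s)B\eta_0\,ds ,
\]
whose norm is at most $C\eps$. Also $\norm{e(s)-e(t_n)}\le Ck$ on $(t_{n-1},t_n)$. Now \eqref{erreq} and \eqref{q} give $\sup\norm e\le C\eps+CT_1^{1/2}\sup\norm e$, with suprema over $(0,t_M]$. This proves the second assertion.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{state}
Assume (A1) and (A2). Let $1<p\le3$, $\norm{y_0}_{L^p}\le\rho$ and $\sigma=\frac32(1-\frac1p)$. For every partition, every $0<k\le1$ and all $n\ge1$,
\[
\norm{y(t_n)-Y^n}\le C\,(t_n^{-\sigma-b}+t_n)\,(1+\alpha k)^{-n}\,(h^2+k)^\sigma .
\]
In particular, $\sigma=1$ and $b=0$ when $y_0\in L^3$. If $y_0\in H^2$ satisfies the boundary conditions, then
\[
\norm{y(t_n)-Y^n}\le C(\norm{y_0}_2)\,(1+t_n)\,(1+\alpha k)^{-n}\,(h^2+k).
\]
\end{theorem}
\begin{proof}
In the $H^2$ case, read $\sigma=1$ below. Note that $e^{-\alpha t_n}\le(1+\alpha k)^{-n}$. If $k\ge T_1/2$, then $\eps$ is bounded below, and the claim follows from \eqref{ap4} and \eqref{ddecay}. So let $k<T_1/2$. Lemma \ref{short} covers $t_n\le T_1$.

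Choose $t_j\in[T_1/2,T_1]$. Put $y^n=y(t_n)$, $\eta^n=y^n-\pi_hy^n$ and $\theta^n=Y^n-\pi_hy^n$. For $\chi\in V_h$,
\begin{equation}\label{theta}
(\bar\partial_t\theta^n,\chi)+\ell(\theta^n,\chi)+\delta\bigl((Y^n)^3-(\pi_hy^n)^3,\chi\bigr)=(\varrho^n,\chi),
\end{equation}
where
\[
\varrho^n=y_t(t_n)-\bar\partial_ty^n+\bar\partial_t\eta^n+B\eta^n+\delta\bigl((y^n)^3-(\pi_hy^n)^3\bigr).
\]
By \eqref{interp} and \eqref{ap4}, for every $\tau>0$,
\begin{equation}\label{trunc}
\norm{\varrho^n}+\norm{\eta^{n-1}}+\norm{\eta^n}\le C_\tau\eps e^{-\alpha t_n},\qquad t_{n-1}\ge\tau .
\end{equation}
Set $\chi=\theta^n$ in \eqref{theta}. The cubic term is nonnegative, so (A2) gives
\[
(1+\alpha k)\norm{\theta^n}\le\norm{\theta^{n-1}}+k\norm{\varrho^n}.
\]
By Lemma \ref{short}, $\norm{\theta^j}\le C\eps^\sigma$. Therefore, for $n>j$,
\[
(1+\alpha k)^n\norm{\theta^n}\le C\eps^\sigma+k\sum_{i=j+1}^n(1+\alpha k)^{i-1}\norm{\varrho^i}\le C(1+t_n)\eps^\sigma .
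\]
The triangle inequality completes the proof.
\end{proof}

The next theorem gives the error in the control. It follows from an $H^1$ estimate of $\theta^n$ of full order, which also bounds the maximal error at the nodes.

\begin{theorem}\label{control}
Assume (A1) and (A2). Let $1<p\le3$, $\norm{y_0}_{L^p}\le\rho$ and $0<\tau\le1$. For every partition, every $0<k\le1$ and all $t_n\ge\tau$,
\[
\norm{\I y(t_n)-\I Y^n}+\norm{\pi_hy(t_n)-Y^n}_1+h\norm{y(t_n)-Y^n}_1\le C_\tau(1+t_n)(1+\alpha k)^{-n}(h^2+k)^\sigma .
\]
\end{theorem}
\begin{proof}
By (A1), \eqref{interp} and \eqref{ap4}, it suffices to bound $\norm{\theta^n}_1$. If $k>\tau/4$, use \eqref{ap4} and \eqref{ddecay}. Otherwise choose $j$ with $\tau/4\le t_n-t_j\le\tau/2$. From \eqref{theta},
\[
\theta^n=S_{n-j}\theta^j+k\sum_{i=j+1}^nS_{n-i+1}\Bigl[\varrho^i-\delta\bigl((Y^i)^3-(\pi_hy^i)^3\bigr)\Bigr].
\]
The norm of $S_i:L^2\to H^1$ is at most $Ct_i^{-1/2}$. By \eqref{ap4} and \eqref{ddecay}, $Y^i$ and $\pi_hy^i$ are bounded in $L^\infty$ for $i\ge j$. Hence
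\[
\norm{\theta^n}_1\le C_\tau\Bigl(\max_{j\le i\le n}\norm{\theta^i}+\max_{j<i\le n}\norm{\varrho^i}\Bigr).
\]
Now apply Theorem \ref{state} and \eqref{trunc}.
\end{proof}

\begin{remark}
We have $(1+\alpha k)^{-n}\le e^{-\alpha t_n/(1+\alpha k)}$, so the bounds decay exponentially. Letting $k\to0$ on a fixed partition gives the corresponding semi-discrete estimates, with the factor $e^{-\alpha t}h^{2\sigma}$. The error analysis of \cite{SK} starts from the elliptic projection of $y_0$. For compatible $H^2$ data, starting from $\pi_hy_0$ changes $Y^n$ by at most $Ch^2(1+\alpha k)^{-n}$ in $L^2$. So Theorem \ref{state} contains the fully discrete state estimate of \cite{SK}.
\end{remark}

\section{Examples and Lower Bounds}
In this section we show that the exponent $\sigma$ is sharp. We use data that the scheme cannot resolve, but from which the cubic term produces a resolved component. This mechanism also underlies the order barriers of \cite{JLTW,CT87}. Here the data are concentrated near a point, so as to take full advantage of the $L^p$ norm.

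\begin{example}\label{ex}
Let $\chi\ne0$ be a real even function in $C_c^\infty(-\frac14,\frac14)$, and let $\Theta=-(\chi*\chi)''$. We scale $\chi$ so that $\norm\Theta_{L^p(\mathbb R)}=\rho$. For $\bar x\in[\frac14,\frac34]$ and $0<l\le\frac14$, put
\[
y_0(x)=\frac Ml\,\Theta\Bigl(\frac{x-\bar x}l\Bigr),\qquad M=l^{1-1/p}.
\]
Then $\norm{y_0}_{L^p}=\rho$ and $M^3=l^{2\sigma}$. The function $y_0$ is orthogonal to affine functions. It is the derivative of a compactly supported function of $L^2$ norm $CMl^{1/2}$, so $\norm{y_0}_{V'}\le CMl^{1/2}$.

Let $\Theta^s$ be the solution of $\partial_s\Theta^s=\nu\partial_x^2\Theta^s$ on $\mathbb R$ with initial value $\Theta$. As $\Theta$ has mean zero, $\norm{\Theta^s}_{L^3}\le C(1+s)^{-7/12}$. The Fourier transform of $\Theta$ is $\xi^2\hat\chi(\xi)^2$, which is positive almost everywhere. Hence
\[
\mathcal J:=\int_0^\infty\!\!\int_{\mathbb R}(\Theta^s)^3\,dx\,ds
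\]
converges absolutely and is positive.
\end{example}

\begin{theorem}\label{lower}
Assume (A1) and (A2). Let $1<p\le3$, $\rho>0$, $0<\tau\le1$ and $c_1>0$. Suppose that some element of length at least $c_1h$ lies in $[\frac14,\frac34]$. There are $c,\eps_0>0$, depending only on these numbers and on $\nu,\gamma,\delta,\mu,c_0,\alpha$, with the following property. If $h^2+k\le\eps_0$ and $t_n\in[\tau,1]$, then
\[
\sup\bigl\{\norm{y(t_n)-Y^n}:\ y_0\in C_c^\infty(0,1),\ \norm{y_0}_{L^p}\le\rho\bigr\}\ge c\,(h^2+k)^\sigma .
\]
\end{theorem}
\begin{proof}
Take $y_0$ from Example \ref{ex}, with $\bar x$ the midpoint of that element and $l=\lambda\sqrt\eps$. The number $\lambda\le c_1/\sqrt2$ will be fixed at the end. Let $t=t_n$, and let $|\cdot|_*$ be the norm of $L^3((0,1)\times(0,t))$. The symbol $o(\cdot)$ refers to $\eps\to0$ with $\lambda$ fixed. It is uniform in $t$, the partition and $\I$. The constants $C$ do not depend on $\lambda$.

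\textbf{Step 1. Reduction to linear flows.} Choose $p_1\in(1,p)$ so close to $1$ that $\frac3{p_1}-\frac3p>1-\frac1p$. Then
\[
\norm{y_0}_{L^{p_1}}^3=Cl^{3/p_1-3/p}=o(M).
\]
For small $\eps$, Theorem \ref{stab} and Lemma \ref{dstab} therefore apply with the exponent $p_1$ and $T_*=1$. Let $a_1<\frac13$ be the value of $a$ for $p_1$. Since $\sigma-\frac13\ge-a$ for every exponent, \eqref{ap2} and \eqref{dap} give
\[
\norm{y(s)-S(s)y_0}_{L^3}+\norm{Y(s)-\bar S(s)y_0}_{L^3}\le o(M)\,s^{-a_1},\qquad0<s\le t .
\]
By \eqref{semi} with $X=V'$, its discrete version, and \eqref{GN},
\begin{gather*}
\norm{S(s)y_0}_{L^3}+\norm{\bar S(s)y_0}_{L^3}\le CMl^{1/2}s^{-7/12},\\
\norm{(S-E)(s)y_0}_{L^3}\le CMl^{1/2}s^{-1/12}.
\end{gather*}
Thus $|y-u|_*=o(M)$, and $\norm{y(s)}_{L^3}+\norm{Y(s)}_{L^3}=o(M)$ uniformly for $s\in[t/2,t]$.

\textbf{Step 2. The discrete cubic term is small.} If $k<h^2$, then $l\le c_1h$ and $y_0$ is supported in one element. In this case $P_hy_0=0$ and $Y=0$. If $k\ge h^2$, then $l^2\le2\lambda^2k$ and
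\[
|\bar Sy_0|_*^3\le CM^3l^{3/2}\,k\sum_{i\ge1}t_i^{-7/4}\le CM^3l^{3/2}k^{-3/4}\le C\lambda^{3/2}M^3 .
\]
In both cases, Step 1 and the bound $Cs^{-1/4}$ for $\bar S(s):L^1\to L^2$ give
\[
\Bigl\lVert\int_0^t\bar S(t-s)Y^3\,ds\Bigr\rVert\le C_\tau\lambda^{3/2}M^3+o(M^3).
\]

\textbf{Step 3. The continuous cubic term.} Let $\tilde u(x,s)=Ml^{-1}\Theta^{s/l^2}((x-\bar x)/l)$. By the method of images, $u-\tilde u$ is the heat flow of the reflected copies of $y_0$. These have mean zero and lie at distance at least $\frac18$ from $(0,1)$. So $u-\tilde u=O(Ml)$ uniformly. Hence $|y-\tilde u|_*=o(M)$, while $|\tilde u|_*\le CM$.

By scaling, $M^{-3}\tilde u^3$ has bounded $L^1$ norm and integral $\mathcal J$ over $\mathbb R\times(0,\infty)$. It concentrates at $(\bar x,0)$ as $l\to0$. Let $\ev_x\in V'$ denote evaluation at $x$. By \eqref{semi} with $X=V'$, the map $(x,s)\mapsto S(s)\ev_x\in L^2$ is bounded and equicontinuous on $[0,1]\times[\tau/2,1]$. The interval $(t/2,t)$ is negligible by Step 1. Therefore
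\[
\Bigl\lVert\int_0^tS(t-s)y^3\,ds-\mathcal JM^3S(t)\ev_{\bar x}\Bigr\rVert=o(M^3).
\]

\textbf{Step 4. A lower bound for $S(t)\ev_{\bar x}$.} For small $s$, the heat kernel gives $\norm{E(s)\ev_{\bar x}}\ge cs^{-1/4}$. By \eqref{semi}, $\norm{(S-E)(s)\ev_{\bar x}}\le C$. So there is a fixed $s_0\in(0,1)$ with $\norm{S(s_0)\ev_{\bar x}}\ge1$.

We claim that $\norm{S(1)\ev_{\bar x}}\ge c_2>0$, uniformly in $\I$ and $\bar x$. Otherwise this norm tends to zero along a sequence of admissible operators and points. Let $\varphi$ be the unit vector in the direction of $S(s_0)\ev_{\bar x}$. The holomorphic functions $s\mapsto(S(s)\ev_{\bar x},\varphi)$ are locally uniformly bounded on $\{0<|s|<4,\ |\arg s|<\vartheta_1\}$. They tend to zero on $[1,2]$, because $S$ is contractive on $L^2$. By Vitali's theorem they tend to zero at $s_0$, a contradiction. Contractivity now gives $\norm{S(t)\ev_{\bar x}}\ge c_2$.

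\textbf{Step 5. Conclusion.} Write $e[y_0]=y(t)-Y^n$. By \eqref{mild}, \eqref{dmild} and Steps 2 and 3,
\[
\bigl\lVert e[y_0]-D(t)y_0+\delta\mathcal JM^3S(t)\ev_{\bar x}\bigr\rVert\le C_\tau\lambda^{3/2}M^3+o(M^3).
\]
The same holds for $y_0/2$, with $\mathcal J/8$ in place of $\mathcal J$. The linear term cancels in $e[y_0]-2e[y_0/2]$, and we obtain
\[
\norm{e[y_0]}+2\norm{e[y_0/2]}\ge\bigl(\tfrac34\delta\mathcal Jc_2-C_\tau\lambda^{3/2}-o(1)\bigr)M^3 .
\]
Choose $\lambda$ small, and then $\eps_0$ small. Since $M^3=\lambda^{2\sigma}\eps^\sigma$, the theorem follows.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{lower}, the worst state error over a ball of $L^p$ is bounded above and below by multiples of $(h^2+k)^\sigma$. The data that attain this order depend on $h$ and $k$. We make no claim about the rate for an individual $y_0$ beyond the upper bound.
\end{remark}

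\section*{Appendix}
We prove Theorem \ref{stab} and the bounds in Lemma \ref{dstab} in four parts.

\textbf{Part 1.} Let $\mathcal X$ be the Banach space of holomorphic $L^3$-valued functions on the sector $\{0<|t|<2T_*,\ |\arg t|<\vartheta_1\}$ with finite norm $\norm v_{\mathcal X}=\sup|t|^a\norm{v(t)}_{L^3}$. Define
\[
\mathcal N[v](t)=\int_0^tS(t-s)v(s)^3\,ds,
\]
with integration along the segment from $0$ to $t$. We have $\norm{v(s)^3}_{L^1}\le|s|^{\sigma-1}\norm v_{\mathcal X}^3$. So \eqref{semi} with $p=1$ gives, for $j=0,1$,
\[
\norm{\mathcal N[v](t)}_{L^3}\le C|t|^{\sigma-\frac13}\norm v_{\mathcal X}^3,\qquad \norm{\mathcal N[v](t)}_j\le C|t|^{\sigma-\frac14-\frac j2}\norm v_{\mathcal X}^3 .
\]
Since $\sigma-\frac13+a=\frac23\sigma$, we obtain in the same way
\[
\norm{\mathcal N[v]-\mathcal N[w]}_{\mathcal X}\le CT_*^{2\sigma/3}\bigl(\norm v_{\mathcal X}^2+\norm w_{\mathcal X}^2\bigr)\norm{v-w}_{\mathcal X}.
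\]
With $T_*$ as in Theorem \ref{stab} and $c$ small, the map $v\mapsto S(\cdot)y_0-\delta\mathcal N[v]$ is a contraction on a ball of radius $C\norm{y_0}_{L^p}$. Its fixed point solves \eqref{mild} and satisfies \eqref{ap2} and the first bound in \eqref{ap1}. The same Lipschitz estimate on a short real interval gives local uniqueness. Hence the solution is real for real $t$.

\textbf{Part 2.} By Part 1, \eqref{semi} and \eqref{expo}, throughout the sector,
\[
\norm{y(t)}_j\le C|t|^{-b-\frac j2}\norm{y_0}_{L^p},\qquad\norm{y(t)-u(t)}\le C|t|^{\frac12-3b}.
\]
Cauchy's estimates on discs of radius $ct$ give the rest of \eqref{ap1} and \eqref{ap3}. For $t>0$, the function $y$ is smooth in time with values in $V$ and solves $y_t+Ly+\delta y^3=0$. This equation and its time derivative bound $\norm y_2$ and $\norm{y_t}_2$ by $C_\tau\norm{y_0}_{L^p}$ on $[\tau,T_*]$.

\textbf{Part 3.} By (A2) and the monotonicity of the cubic term, any two solutions satisfy
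\[
\norm{y(t)-\tilde y(t)}\le e^{-\alpha(t-s)}\norm{y(s)-\tilde y(s)},\qquad0<s\le t .
\]
Taking $\tilde y=0$ shows that the $L^2$ norm decreases. So Part 1 with $p=2$ continues the solution uniquely for all time, and $\norm{y(t)}\le C_\tau e^{-\alpha t}$ for $t\ge\tau/2$. Let $\tau'\le\tau/2$ be a local existence time for $L^2$ data of this size. For $t\ge\tau$, apply Part 2 with $p=2$ and initial time $t-\tau'$. The resulting bounds are linear in $\norm{y(t-\tau')}$, which proves \eqref{ap4}.

\textbf{Part 4.} The operators $\bar S(t)$ satisfy the bounds used in Part 1 for all real $0<t\le1$. We apply the same contraction argument to \eqref{dmild}, for sequences with the norm $\max_{0<t_n\le T_*}t_n^a\norm{Y^n}_{L^3}$. The fixed point solves \eqref{scheme}, so it is the discrete solution. This gives \eqref{dap}.

Setting $\chi=Y^n$ in \eqref{scheme} gives $(1+\alpha k)\norm{Y^n}\le\norm{Y^{n-1}}$. If $k$ is smaller than a constant depending on $\tau$ and $\rho$, then \eqref{ddecay} follows by restarting at a grid point as in Part 3. Otherwise $k$ is bounded below, and the same test function gives $\norm{Y^1}_1\le Ck^{-1}\norm{y_0}_{L^1}$ and $\norm{Y^n}_1\le Ck^{-1}\norm{Y^{n-1}}$ for $n\ge2$. This again proves \eqref{ddecay}.\qed

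\end{document}
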